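# When does the Pauli 1-norm inequality hold?

Claude

*Autonomous unpublished manuscript*

## Abstract

The logarithmic sample complexity of the machine learning algorithm of Lewis et al. for ground state properties rests on a norm inequality. It states that the Pauli coefficients of a sum of geometrically local observables have $\ell_1$-norm at most a constant times its operator norm. We determine all families of Pauli strings with this property. They are exactly the families for which some random Clifford unitary turns each member into a single-qubit $Z$ with probability bounded below. We also treat a single observable, with no assumption on the weight, geometry or number of its terms. If its operator norm is at least $\epsilon$ times its Pauli 1-norm, then some stabilizer state attains a $2^{-\mathrm{poly}(1/\epsilon)}$ fraction of the operator norm. Finally, for terms supported in windows of $R$ qubits, the optimal constant is $\Theta(\sqrt R\,2^R)$.

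## I. Introduction

Learning an unknown observable from data is a basic task in quantum many-body physics. Algorithms for it often use the Pauli expansion $O=\sum_P\alpha_PP$, and their cost depends on the Pauli 1-norm $\|O\|_{\mathrm P}=\sum_P|\alpha_P|$. What one usually knows is a bound on the operator norm $\|O\|_\infty$, which can be exponentially smaller in the number $n$ of qubits. Lewis, Huang, Tran, Lehner, Kueng and Preskill [1] proved that

$$\|O\|_{\mathrm P}\le C\,\|O\|_\infty \tag{1}$$

for sums of geometrically local terms, with $C$ independent of $n$. This inequality is a key step in their prediction of ground state properties from $\mathcal O(\log n)$ samples. Its proof selects well-separated blocks of qubits and tests $O$ against a mixture of stabilizer states. Similar inequalities hold for few-body terms of bounded degree [2, 3], while for arbitrary $k$-body terms the best constant grows as $n^{(k-1)/2}$ [4].

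All of these results concern terms of low weight. Yet Eq. (1) is invariant under Clifford unitaries, which preserve neither weight nor geometry. We therefore ask which families of Pauli strings satisfy Eq. (1), and whether it can hold for a reason that stabilizer states do not detect.

In this work, we answer both questions. Let $\kappa(S)$ be the best constant in Eq. (1) on the span of a family $S$. Let $1/\sigma(S)$ be the largest $p$ such that some random Clifford unitary sends each member of $S$ to a single-qubit $Z$ with probability at least $p$. We prove

$$\sqrt{\tfrac13\ln\sigma(S)}\;\le\;\kappa(S)\;\le\;20\,\sigma(S)\log_2\big(2\sigma(S)\big).$$

Hence one quantity is bounded exactly when the other is. For every observable $O$, we also prove

$$\|O\|_\infty\le 2^{\mathrm{poly}(1/\epsilon)}\,\|O\|_{\mathrm{stab}}+\epsilon\,\|O\|_{\mathrm P},$$

where $\|O\|_{\mathrm{stab}}$ is the largest absolute expectation value of $O$ in a stabilizer state. Whenever Eq. (1) holds, a stabilizer state thus certifies it, with a new constant that depends only on $C$.

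For commuting strings, Eq. (1) defines a *Sidon set* in $\mathbb F_2^n$. These are the bounded unions of linearly independent sets [5]. Equivalently, every subset contains an independent subset of proportional size, a criterion that Pisier extended to all discrete abelian groups [6]. Neither description survives for Pauli strings when "independent" is replaced by "independent and commuting". The first is too strong and the second is too weak.

The main difficulty is to find commuting strings among those with expectation value at least $\epsilon$ in a common state. King, Gosset, Kothari and Babbush [7] partitioned such strings into $n^{\mathcal O(1/\epsilon^2)}$ commuting sets. They conjectured a fractional cover of size $\mathcal O(\epsilon^{-2})$, but this rate is false [8]. Inverse theorems for stabilizer states [9–11] give dimension-free bounds when there are of order $2^n$ such strings. Our question requires a dimension-free bound for arbitrary families, and we obtain a fractional cover of size $e^{2/\epsilon^2}$.

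## II. Norm inequalities and rigorous guarantees

### A. Definitions

We identify $\mathcal P=\{I,X,Y,Z\}^{\otimes n}$ with $\mathbb F_2^{2n}$, so that addition is multiplication up to a phase. Independence, rank and subspaces of $\mathcal P$ refer to this vector space. We write $P\sim Q$ when $P$ and $Q$ anticommute, and $\langle P\rangle_\rho=\operatorname{Tr}(P\rho)$.

A *family* is a nonempty set $S\subseteq\mathcal P\setminus\{I\}$. Its constant in Eq. (1) is

$$\kappa(S)\triangleq\max_{0\ne\alpha\in\mathbb R^S}\frac{\sum_{P\in S}|\alpha_P|}{\big\|\sum_{P\in S}\alpha_PP\big\|_\infty}\;\ge 1 .$$

### B. Free sets and stabilizer states

We call $F\subseteq\mathcal P$ *free* if its elements commute and are independent. Equivalently, a Clifford unitary maps $F$ to $\{Z_1,\dots,Z_{|F|}\}$. Thus $\sigma(S)$ is the least $\sigma$ for which a random free set $F\subseteq S$ satisfies $\Pr[P\in F]\ge1/\sigma$ for all $P\in S$. By the minimax theorem,

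$$\frac1{\sigma(S)}=\min_w\;\max_{F\subseteq S\text{ free}}w(F), \tag{2}$$

where $w$ ranges over probability distributions on $S$.

We set $\|O\|_{\mathrm{stab}}\triangleq\max_\phi|\langle\phi|O|\phi\rangle|$, where $\phi$ ranges over pure stabilizer states. Commuting Pauli strings have a common eigenbasis of stabilizer states. A density matrix that is a linear combination of commuting strings is therefore a mixture of stabilizer states.

### C. Rigorous guarantees

The first theorem characterizes the families that satisfy the norm inequality. It is proved in Appendix A.

**Theorem 1 (Characterization).** *For every family $S$,*

$$\sigma(S)\le e^{3\kappa(S)^2}\qquad\text{and}\qquad\kappa(S)\le20\,\sigma(S)\log_2\big(2\sigma(S)\big).$$

Mixing two random free sets shows that $\sigma(S\cup S')\le\sigma(S)+\sigma(S')$. Hence Eq. (1) passes from two families to their union, which is a Pauli version of Drury's theorem [12].

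To predict ground state representations, [1] combines Eq. (1) with classical shadows of logarithmic size [13]. Theorem 1 shows that the first ingredient always supplies the second.

**Corollary 1 (Shadows from the norm inequality).** *For every family $S$ there is a distribution over stabilizer bases with the following property. For $0<\epsilon,\delta<1$, measure*

$$e^{\mathcal O(\kappa(S)^2)}\,\epsilon^{-2}\log(2|S|/\delta)$$

*copies of any state $\rho$ in independently drawn bases. With probability at least $1-\delta$, the outcomes determine $\operatorname{Tr}(O\rho)$ to error $\epsilon$, simultaneously for all $O=\sum_{P\in S}\alpha_PP$ with $\|O\|_\infty\le1$.*

A single observable can satisfy Eq. (1) even when the family of its terms does not. For example, $|0^n\rangle\langle0^n|$ has both norms equal to one, but its $2^n$ terms have rank $n$. The next theorem, proved in Appendix B, covers all such observables.

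**Theorem 2 (Stabilizer witnesses).** *For $0<\epsilon<1$ there is $\Lambda(\epsilon)=2^{\mathcal O(\epsilon^{-11})}$, independent of $n$, with the following property. For every state $\rho$ there are stabilizer states $\phi_i$ and real numbers $c_i$ such that $\sum_i|c_i|\le\Lambda(\epsilon)$ and*

$$\Big|\langle P\rangle_\rho-\sum_ic_i\langle\phi_i|P|\phi_i\rangle\Big|\le\epsilon\qquad\text{for all }P\in\mathcal P. \tag{3}$$

*Consequently, every observable satisfies*

$$\|O\|_\infty\le\Lambda(\epsilon)\,\|O\|_{\mathrm{stab}}+\epsilon\,\|O\|_{\mathrm P}. \tag{4}$$

If $O$ satisfies Eq. (1), then taking $\epsilon=1/(2C)$ gives $\|O\|_\infty\le2\Lambda(1/(2C))\|O\|_{\mathrm{stab}}$.

Hamiltonians of bounded Pauli 1-norm and unbounded weight arise in the games version of the quantum PCP conjecture [14]. Eq. (4) settles the complexity of estimating their norm when the promise gap is wide enough.

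**Corollary 2 (Classical certificates).** *Fix $0<\epsilon<1$ and $0<\delta<\epsilon/(2\Lambda(\epsilon/2))$. Let $O$ be given as a list of Pauli strings of arbitrary weight with rational coefficients, where $\|O\|_{\mathrm P}\le1$. Distinguishing $\|O\|_\infty\ge\epsilon$ from $\|O\|_\infty\le\delta$ is $\mathsf{NP}$-complete.*

Finally, we return to the setting of [1]. A *window* is a translate of an $r_1\times\dots\times r_d$ box, which contains $R=\prod_ir_i$ qubits. The constant obtained in [1] is $2^dR\,4^R$. Appendix C shows that the optimal constant has the order of its square root.

**Theorem 3 (Optimal geometric constant).** *Consider a $d$-dimensional rectangular lattice whose $i$th side has at least $2r_i$ sites. Let $S^{(\mathrm{geo})}$ consist of the nonidentity strings supported in some window. There is $c_d>0$, depending only on $d$, such that*

$$c_d\sqrt R\,2^R\le\kappa\big(S^{(\mathrm{geo})}\big)\le3^d\sqrt R\,2^R .$$

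## III. Proof ideas

The three theorems have separate proofs, which we outline in turn.

### A. Characterization of the families

Given a random free set, we build test states from Riesz products, as in the commutative theory. In the other direction, random signs show that a family satisfying Eq. (1) is a union of few independent sets. The new step is to extract a commuting set. Define

$$\Phi(m)\triangleq e^{2-2/m^2}\quad\text{for }0<|m|\le1,\qquad\Phi(0)\triangleq0 .$$

**Lemma 1 (Commuting subsets).** *For every state $\rho$, family $S$ and weights $w_P\ge0$, there is a commuting set $C\subseteq S$ with*

$$w(C)\ge\sum_{P\in S}w_P\,\Phi\big(\langle P\rangle_\rho\big).$$

We maximize the right side over states and then weakly measure a string $Q$. The measurement shrinks the mean of $\langle P\rangle$ for each $P\sim Q$. If $\langle Q\rangle\ne0$, it also makes $\langle P\rangle$ depend on the outcome. The function $\Phi$ is convex enough that the second effect dominates when $|\langle Q\rangle|\ge|\langle P\rangle|$. At a maximizer, the strings with nonzero expectation value must therefore commute. By linear programming duality, the lemma gives the fractional cover stated in the introduction.

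### B. Stabilizer witnesses

A heavy commuting set does not suffice for Theorem 2, because the terms in its span may cancel in the energy. We need a signed combination of commuting subspaces that counts every string with a large expectation value almost exactly once.

We construct it by measuring randomly chosen strings, with rates given by Kelly's proportional fairness rule [15]. At these rates, each remaining string is destroyed at rate at most one. Meanwhile, the strings that still have an anticommuting partner gain squared expectation value at average rate $\mathrm{poly}(\epsilon)$. This gain can only last for time $\mathrm{poly}(1/\epsilon)$. We then divide out the survival probabilities, which is cheap because they are products of averages of characters.

Conditioning on measurement outcomes is familiar from correlation rounding [16] and stabilizer bootstrapping [17]. The additional problem here is to control the disturbance when the anticommutation graph has arbitrary degrees.

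### C. Optimal geometric constant

The upper bound follows the block decomposition of [1], with Cauchy–Schwarz inside each block. For the lower bound, we put Gaussian coefficients on $\Omega(R)$ windows that share a large core. The moment comparison of Haagerup and Thorbjørnsen [18] shows that the norms of these windows add in quadrature, up to a constant.

## IV. Examples

Every graph on an ordered vertex set is the anticommutation graph of the independent family $P_v=X_v\prod_{u<v,\,u\text{ adjacent to }v}Z_u$. For an independent family, $\sigma$ is the fractional chromatic number of this graph. Every change of signs is then a conjugation by a Pauli string, so $1/\kappa$ equals the optimal sharpness of a joint measurement by [19, Corollary 5]. Theorem 1 thus also determines when that sharpness stays bounded below.

**Bounded unions of free sets are not necessary.** For $1\le i<j\le m$, let $P_{ij}=X_iZ_jZ_{(i,j)}$, where each pair $(i,j)$ labels an additional qubit. For a uniformly random $U\subseteq\{1,\dots,m\}$, the strings with $i\in U$ and $j\notin U$ form a free set. Hence $\sigma\le4$, and Eq. (1) holds uniformly in $m$.

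However, $P_{ij}\sim P_{jk}$. In a coloring by commuting classes, the color of $P_{ij}$ occurs on a string with first index $i$ and on none with first index $j$. The $m$ first indices therefore have distinct sets of colors, so at least $\log_2m$ classes are needed.

**Proportional free subsets are not sufficient.** There are graphs of arbitrarily large fractional chromatic number in which every vertex set $A$ contains $|A|/18$ pairwise nonadjacent vertices [20]. In the corresponding families, every subset $A$ contains a free set of size at least $|A|/18$. Nevertheless, $\kappa$ is unbounded by Theorem 1.

**The upper bound on $\kappa$ is optimal up to the logarithm.** Let $\Gamma$ be a symmetric $m\times m$ Hadamard matrix. Take an independent family with $K$ commuting classes of size $m$, where $P_{a,i}P_{b,j}=\Gamma_{ij}P_{b,j}P_{a,i}$ for $a\ne b$. Then $\sigma\le K$. The averages $M_a=m^{-1}\sum_iP_{a,i}$ satisfy, for $a\neq b$,

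$$\|M_aM_b\|_\infty=m^{-2}\Big\|\sum_{i,j}\Gamma_{ij}P_{b,j}P_{a,i}\Big\|_\infty\le m^{-1}\|\Gamma\|_\infty=m^{-1/2}.$$

Expanding the $\ell$th power gives $\|\sum_aM_a\|_\infty^\ell\le K+K^\ell m^{-1/2}$. For $\ell=\lceil\log_2 (2K)\rceil$ and large $m$, we get $\|\sum_aM_a\|_\infty\le2$. Hence $\kappa\ge K/2\ge\sigma/2$.

## V. Outlook

Up to the value of the constant, the Pauli 1-norm inequality can always be certified as in [1], by testing against stabilizer states. Geometric locality is one way to produce the required states, and Theorem 1 identifies the families for which they exist.

The quantitative problem remains open. Can the exponential bounds in Theorems 1 and 2 be made polynomial? Mutually anticommuting strings have $\sigma=\kappa^2$, and we know of no superpolynomial separation.

A polynomial bound in Theorem 1 would contain a deep known result. Suppose a pure state has at least $\epsilon2^n$ strings with $|\langle P\rangle|\ge\epsilon$. Multiplying each by $Z$ on its own additional qubit gives a family with $\kappa\le1/\epsilon$. If a fraction $\delta$ of the strings commute, Parseval's identity in a common stabilizer eigenbasis gives a stabilizer state with fidelity at least $\delta\epsilon^3$. The proofs of a polynomial fidelity bound in [9–11] use the polynomial Freiman–Ruzsa theorem [21].

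It would also be interesting to know whether Eq. (4) has a one-sided version for the largest eigenvalue of a traceless observable. Our signed combinations control only the norm.

# Appendices

The appendices can be read independently. Appendix A proves Lemma 1, Theorem 1 and Corollary 1. Appendix B proves Theorem 2 and Corollary 2. Appendix C proves Theorem 3.

## Appendix A: Characterization of the families

### 1. Facts and lemmas

We use three standard results.

**Fact 1 (Matrix Khintchine inequality [22]).** For Hermitian $N\times N$ matrices $A_i$ and independent uniform signs $s_i$,

$$\mathbb E\Big\|\sum_is_iA_i\Big\|_\infty\le\Big(2\ln(2N)\,\Big\|\sum_iA_i^2\Big\|_\infty\Big)^{1/2}.$$

**Fact 2 (Rado–Horn theorem [23]).** A finite set of vectors is a union of $k$ independent sets if every subset $A$ satisfies $|A|\le k\operatorname{rank}(A)$.

**Fact 3 (Bernstein's inequality).** A real polynomial $p$ of degree at most $D$ satisfies $|p'(0)|\le2D\max_{|t|\le1/2}|p(t)|$.

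*Proof of Lemma 1.* Discard the strings of weight zero. For $0<|m|\le1$,

$$m\Phi'(m)=\frac4{m^2}\Phi(m),\qquad m^4\Phi''(m)=\Big(\frac{16}{m^2}-12\Big)\Phi(m). \tag{A1}$$

Thus $\Phi$ is continuous, even and convex on $[-1,1]$, with $0\le\Phi\le1$.

It suffices to treat a state $\rho$ that maximizes $\Psi(\rho)=\sum_Pw_P\Phi(\langle P\rangle_\rho)$. Let $C=\{P\in S:\langle P\rangle_\rho\ne0\}$. Since $\Psi(\rho)\le w(C)$, we only need to show that $C$ is commuting.

Suppose it is not. Among the elements of $C$ that anticommute with another element of $C$, choose $Q$ with the largest $|\langle Q\rangle_\rho|$. Put $a=\langle Q\rangle_\rho$. For $0<\tau<1$, apply the measurement with Kraus operators $K_\pm=\sqrt{(I\pm\tau Q)/2}$. Its outcomes have probabilities $p_\pm=(1\pm\tau a)/2$ and leave the states $\rho_\pm=K_\pm\rho K_\pm/p_\pm$. Fix $P\in S$ and write $m=\langle P\rangle_\rho$.

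If $P$ commutes with $Q$, then $\sum_\pm p_\pm\langle P\rangle_{\rho_\pm}=m$. By convexity, $\sum_\pm p_\pm\Phi(\langle P\rangle_{\rho_\pm})\ge\Phi(m)$.

If $P\sim Q$, then $K_\pm PK_\pm=PK_\mp K_\pm=\frac12\sqrt{1-\tau^2}\,P$. Therefore

$$\langle P\rangle_{\rho_\pm}=\frac{m\sqrt{1-\tau^2}}{1\pm\tau a}.$$

If $m=0$, nothing changes. Otherwise $|m|\le|a|$ by the choice of $Q$. Also $|m|<1$, since $|m|=1$ would give $P\rho P=\rho$ and hence $a=0$. The change in $\langle P\rangle$ has mean $-m\tau^2/2+\mathcal O(\tau^4)$ and mean square $a^2m^2\tau^2+\mathcal O(\tau^3)$. Taylor's theorem gives

$$\sum_\pm p_\pm\Phi\big(\langle P\rangle_{\rho_\pm}\big)=\Phi(m)+\frac{\tau^2}2\Big[a^2m^2\Phi''(m)-m\Phi'(m)\Big]+\mathcal O(\tau^3).$$

By Eq. (A1) and $a^2\ge m^2$, the bracket is at least $12(m^{-2}-1)\Phi(m)>0$.

At least one string falls in this last case, and $S$ is finite. For small $\tau$ we conclude that $\sum_\pm p_\pm\Psi(\rho_\pm)>\Psi(\rho)$, contradicting maximality. ∎

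The next lemma is the standard commutative argument, with Fact 1 in place of a scalar estimate.

**Lemma 2 (Independent subsets).** *Every family $S$ is a union of $\lceil3\kappa(S)^2\rceil$ independent sets.*

*Proof.* Let $A\subseteq S$ have rank $r\ge1$. The $*$-algebra generated by $A$ has dimension $2^r$. Left multiplication on this algebra, with the Hilbert–Schmidt inner product, is a faithful $*$-representation and so preserves operator norms. Fact 1 with $N=2^r$ gives signs for which

$$\Big\|\sum_{P\in A}s_PP\Big\|_\infty\le\sqrt{2(r+1)|A|\ln2}\le\sqrt{3r|A|}.$$

This observable has Pauli 1-norm $|A|$, so $|A|\le3\kappa(S)^2r$. Fact 2 completes the proof. ∎

### 2. Proof of Theorem 1

Write $\kappa=\kappa(S)$ and $\sigma=\sigma(S)$.

**The bound on $\sigma$.** Let $w$ be a probability distribution on $S$. Since $\|\sum_Pw_PP\|_\infty\ge1/\kappa$, some state has $\sum_Pw_P|\langle P\rangle_\rho|\ge1/\kappa$. Lemma 1 and Jensen's inequality give a commuting set $C$ with $w(C)\ge\Phi(1/\kappa)$. Intersecting $C$ with one of the independent sets from Lemma 2 gives a free set $F$ with

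$$w(F)\ge\frac{e^{2-2\kappa^2}}{3\kappa^2+1}\ge e^{-3\kappa^2}.$$

Eq. (2) now yields $\sigma\le e^{3\kappa^2}$.

**The bound on $\kappa$.** We isolate the linear term of a Riesz product, following the idea of Drury and Méla [12, 24]. Let $O=\sum_{P\in S}\alpha_PP$ with $\|O\|_{\mathrm P}=1$, and choose signs $s_P$ with $s_P\alpha_P=|\alpha_P|$. For a free set $F\subseteq S$ and $|t|\le1$, define

$$\rho_F(t)\triangleq2^{-n}\prod_{P\in F}(I+t\,s_PP).$$

This matrix is positive semidefinite because its factors are and they commute. It has unit trace because $F$ is independent.

If $Q\in S$ is the sum of exactly $k$ distinct elements of $F$, then $\operatorname{Tr}(Q\rho_F(t))=\pm t^k$. If $Q$ lies outside the span of $F$, the trace is zero. The case $k=1$ occurs exactly when $Q\in F$, and the trace is then $s_Qt$.

Average over a random free set attaining $\sigma$. The polynomial $f(t)=\mathbb E_F\operatorname{Tr}(O\rho_F(t))=\sum_kf_kt^k$ satisfies

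$$f_1=\sum_P|\alpha_P|\Pr[P\in F]\ge\frac1\sigma,\qquad\sum_k|f_k|\le1,\qquad\max_{|t|\le1}|f(t)|\le\|O\|_\infty .$$

On $[-\frac12,\frac12]$, truncating $f$ at degree $D\ge1$ changes it by at most $2^{-D}$. Fact 3 gives

$$\frac1\sigma\le2D\big(\|O\|_\infty+2^{-D}\big).$$

Take $D=\lceil2\log_2(4\sigma)\rceil\ge4$. Then $2^{D/2}\ge D$ and $2^{D/2}\ge4\sigma$, so $2^{-D}\le1/(4D\sigma)$. Hence $\|O\|_\infty\ge1/(4D\sigma)$, and $\kappa\le4D\sigma\le20\sigma\log_2(2\sigma)$. ∎

### 3. Proof of Corollary 1

For each copy, draw a random free set $F$ attaining $\sigma$ and measure in a common stabilizer eigenbasis of $F$. If $P\in F$, record its outcome divided by $\Pr[P\in F]$. Otherwise record zero. This estimator of $\langle P\rangle_\rho$ is unbiased and has absolute value at most $\sigma$.

By Hoeffding's inequality and a union bound, $\lceil2\sigma^2\kappa^2\epsilon^{-2}\ln(2|S|/\delta)\rceil$ copies estimate all these values to error $\epsilon/\kappa$ with probability at least $1-\delta$. The claim follows from $\|O\|_{\mathrm P}\le\kappa$ and $\sigma\le e^{3\kappa^2}$. ∎

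## Appendix B: Stabilizer witnesses

We will approximate the constant function $1$, on all strings with large expectation value, by a signed combination of functions supported on commuting subspaces.

For $Q\in\mathcal P$, let $\chi_Q(P)=-1$ if $P\sim Q$ and $\chi_Q(P)=1$ otherwise. These functions are the characters of $\mathcal P$. We use two norms on functions $f:\mathcal P\to\mathbb R$.

- $\|f\|_{\mathrm F}$ is the sum of the absolute values of the coefficients of $f$ in the character basis.
- $\|f\|_{\mathrm c}$ is the least $\sum_i|c_i|$ over representations $f=\sum_ic_i\chi_{Q_i}\mathbf 1_{L_i}$, where each $L_i$ is a subspace of commuting strings.

Products of characters are characters, and intersections of commuting subspaces are commuting subspaces. Hence both norms are submultiplicative under pointwise products. Moreover, $\|f\mathbf 1_L\|_{\mathrm c}\le\|f\|_{\mathrm F}$ for every commuting subspace $L$.

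### 1. Choosing the measurement rates

For a fixed state, define $\operatorname{Cov}(M,M')=\frac12\langle MM'+M'M\rangle-\langle M\rangle\langle M'\rangle$. This is a positive semidefinite bilinear form on Hermitian operators.

**Lemma 3 (Measurement rates).** *Let $\theta>0$. Suppose every string $P$ in a set $A$ satisfies $|\langle P\rangle|\ge\theta$ and anticommutes with some element of $A$. For any weights $\mu_P>0$ on $A$, there are rates $0<\pi_P\le1$ such that*

$$\sum_{P\in A:\,P\sim Q}\pi_P\le1\qquad\text{for every }Q\in A, \tag{B1}$$

*and*

$$\sum_{P\in A}\mu_PV_P\ge\theta^8\sum_{P\in A}\mu_P,\qquad\text{where }V_P\triangleq\sum_{P'\in A:\,P'\not\sim P}\pi_{P'}\operatorname{Cov}(P,P')^2 . \tag{B2}$$

*Proof.* Let $N(Q)=\{P\in A:P\sim Q\}$. Maximize $\sum_P\mu_P\ln\pi_P$ subject to Eq. (B1). Every variable occurs in a constraint, so $\pi_P\le1$ and the maximum is attained at positive rates. The Karush–Kuhn–Tucker conditions give multipliers $\lambda_Q\ge0$, which vanish unless $\pi(N(Q))=1$, such that

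$$\mu_P=\pi_P\sum_{Q\in N(P)}\lambda_Q. \tag{B3}$$

Summing over $P$ shows that $\sum_P\mu_P=\sum_Q\lambda_Q$.

Fix $Q$ with $\lambda_Q>0$. Let $s_P$ be the sign of $\langle P\rangle$, and put $M=\sum_{P\in N(Q)}\pi_Ps_PP$. Then $\langle M\rangle\ge\theta$. Since $M$ anticommutes with $Q$, we have $|\operatorname{Cov}(Q,M)|=|\langle Q\rangle\langle M\rangle|\ge\theta^2$. Cauchy–Schwarz and $\operatorname{Cov}(Q,Q)\le1$ give

$$\theta^4\le\operatorname{Cov}(M,M)=\sum_{P,P'\in N(Q)}\pi_P\pi_{P'}\,s_Ps_{P'}\operatorname{Cov}(P,P').$$

An anticommuting pair has $s_Ps_{P'}\operatorname{Cov}(P,P')=-|\langle P\rangle\langle P'\rangle|<0$, so we may drop these pairs. Because $\pi$ is a probability distribution on $N(Q)$, a second use of Cauchy–Schwarz gives

$$\theta^8\le\sum_{\substack{P,P'\in N(Q)\\P\not\sim P'}}\pi_P\pi_{P'}\operatorname{Cov}(P,P')^2\le\sum_{P\in N(Q)}\pi_PV_P .$$

Multiply by $\lambda_Q$, sum over $Q$, and apply Eq. (B3). ∎

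### 2. The measurement process

**Lemma 4 (Covering without overcounting).** *For $0<\theta\le1/2$ there is $\Lambda_0=2^{\mathcal O(\theta^{-9}\log(1/\theta))}$ with the following property. Let $\rho$ be a state and let $w$ be a probability distribution on $\{P:|\langle P\rangle_\rho|\ge2\theta\}$. Then some $q:\mathcal P\to[0,1]$ satisfies*

$$\sum_Pw_P\,q(P)\ge\frac\theta4\qquad\text{and}\qquad\|q\|_{\mathrm c}\le\Lambda_0 .$$

*Proof.* **The process.** Set $h=4^{-n}/2$ and $J=\lceil4\theta^{-9}\rceil$. We run $J$ rounds of $1/(2h)$ steps each, for a total of $T=J/(2h)$ steps. We maintain a state $\rho_t$, a set $B_t$, a subspace $W_t\supseteq B_t$, and a function $Y_t$ that is positive on $W_t$ and zero elsewhere. Initially,

$$\rho_0=\rho,\qquad B_0=\operatorname{supp}w,\qquad W_0=\mathcal P,\qquad Y_0=1 .$$

At step $t$, let $A_t$ consist of the elements of $B_t$ that anticommute with another element of $B_t$. Apply Lemma 3 to $\rho_t$ and $A_t$ with weights $\mu_P=w_PY_t(P)$. Select at most one string, choosing $Q\in A_t$ with probability $h\pi_Q$. These probabilities sum to at most $1/2$. Measure the selected string projectively, if there is one, and let $\rho_{t+1}$ be the resulting state.

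The conditional probability that no string anticommuting with $P$ is measured at this step is

$$\varphi_t(P)=1-h\sum_{Q\in A_t:\,Q\sim P}\pi_Q\;\in[\tfrac12,1].$$

Let $W_{t+1}$ be the subspace of strings that commute with everything measured so far, and put

$$Y_{t+1}=\frac{\mathbf 1_{W_{t+1}}}{\prod_{s\le t}\varphi_s},\qquad B_{t+1}=\big\{P\in B_t:|\langle P\rangle_{\rho_{t+1}}|\ge\theta\big\}.$$

A string that anticommutes with the measured one has expectation value zero afterwards. Hence $B_{t+1}\subseteq W_{t+1}$, as required. Also $A_{t+1}\subseteq A_t$.

**Martingales.** Fix any $P\in\mathcal P$, and abbreviate $Y_t=Y_t(P)$ and $m_t=\langle P\rangle_{\rho_t}$. Suppose a string $Q$ commuting with $P$ is measured, with outcome $o=\pm1$. Averaging over the outcome gives

$$\mathbb E[m_{t+1}]=m_t,\qquad\mathbb E\big[(m_{t+1}-m_t)\,o\big]=\operatorname{Cov}(P,Q).$$

Thus the variance of $m_{t+1}$ is at least $\operatorname{Cov}(P,Q)^2$.

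With probability $\varphi_t(P)$, either nothing or a commuting string is measured, and then $Y_{t+1}=Y_t/\varphi_t(P)$. Otherwise $Y_{t+1}=0$. Writing $\mathbb E_t$ for the expectation given the first $t$ steps, we obtain

$$\mathbb E_t[Y_{t+1}]=Y_t,\qquad\mathbb E_t[Y_{t+1}m_{t+1}]=Y_tm_t,\qquad\mathbb E_t[Y_{t+1}m_{t+1}^2]\ge Y_t\big(m_t^2+hV_P\big). \tag{B4}$$

Here $V_P$ is given by Eq. (B2) for $P\in A_t$, and we set $V_P=0$ otherwise.

**Little weight remains on anticommuting strings.** Define

$$a_t=\sum_Pw_P\,\mathbb E\big[Y_t(P)\mathbf 1_{A_t}(P)\big].$$

This sequence is nonincreasing, by Eq. (B4) and $A_{t+1}\subseteq A_t$. The quantity $\sum_Pw_P\,\mathbb E[Y_t(P)\langle P\rangle_{\rho_t}^2]$ lies in $[0,1]$. By Eqs. (B2) and (B4), it increases by at least $h\theta^8a_t$ at step $t$. Therefore

$$a_T\le\frac1{Th\theta^8}=\frac2{J\theta^8}\le\frac\theta2 .$$

**Enough weight survives.** For $P\in B_0$, let $\tau$ be the first time that $P\notin B_t$, or $T$ if there is no such time. If $P\notin B_T$, then $|m_\tau|<\theta$. Optional stopping for the two martingales in Eq. (B4) gives

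$$2\theta\le|m_0|=\big|\mathbb E[Y_\tau m_\tau]\big|\le\mathbb E\big[Y_T\mathbf 1_{B_T}(P)\big]+\theta\,\mathbb E[Y_\tau]=\mathbb E\big[Y_T\mathbf 1_{B_T}(P)\big]+\theta .$$

The set $C=B_T\setminus A_T$ is commuting, and the last two estimates imply

$$\sum_Pw_P\,\mathbb E\big[Y_T(P)\mathbf 1_C(P)\big]\ge\frac\theta2. \tag{B5}$$

Let $L$ be the span of $C$. It is a commuting subspace contained in $W_T$.

**Dividing out the survival probabilities.** Each function

$$\varphi_t=\Big(1-\frac h2\sum_{Q\in A_t}\pi_Q\Big)+\frac h2\sum_{Q\in A_t}\pi_Q\chi_Q$$

is a convex combination of characters. Let $u_j$ be the product of the $\varphi_t$ in round $j$. Then $0<u_j\le1$ and $\|u_j\|_{\mathrm F}\le1$.

For $P\in B_T$, we have $\varphi_t(P)\ge1-h$ at every step. If $P\in A_t$, this is Eq. (B1). Otherwise $P$ commutes with all of $A_t$. Hence $u_j\ge(1-h)^{1/(2h)}\ge1/2$ on $B_T$.

Set $D=\lceil\log_2(2J)\rceil$ and

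$$g\triangleq\prod_{j=1}^J\sum_{k=0}^{D-1}(1-u_j)^k=\prod_{j=1}^J\frac{1-(1-u_j)^D}{u_j}.$$

The first expression shows that $\|g\|_{\mathrm F}\le2^{DJ}$. The second shows that $0\le g\mathbf 1_L\le Y_T$ everywhere, and that $g\ge(1-2^{-D})^JY_T\ge Y_T/2$ on $C$.

Finally, let $q=\mathbb E[g\mathbf 1_L]$. Since $\mathbb E[Y_T(P)]=1$ for every $P$, we have $0\le q\le1$. Eq. (B5) gives $\sum_Pw_Pq(P)\ge\theta/4$, and $\|q\|_{\mathrm c}\le2^{DJ}\triangleq\Lambda_0$. ∎

### 3. Proof of Theorem 2

Put $\theta=\epsilon/2$ and $B=\{P:|\langle P\rangle_\rho|\ge\epsilon\}$. The functions $q:\mathcal P\to[0,1]$ with $\|q\|_{\mathrm c}\le\Lambda_0$ form a compact convex set. By Lemma 4 and the minimax theorem, one of them satisfies $q\ge\theta/4$ on all of $B$. Define

$$f=1-(1-q)^K,\qquad K=\big\lceil4\theta^{-1}\ln(1/\theta)\big\rceil .$$

Then $0\le f\le1$ everywhere and $f\ge1-\theta$ on $B$. It follows that

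$$\big|\langle P\rangle_\rho-f(P)\langle P\rangle_\rho\big|\le\epsilon\qquad\text{for all }P\in\mathcal P. \tag{B6}$$

The function $f$ is a polynomial in $q$ with no constant term. Submultiplicativity therefore gives

$$\|f\|_{\mathrm c}\le(1+\Lambda_0)^K\triangleq\Lambda(\epsilon)=2^{\mathcal O(\theta^{-10}\log^2(1/\theta))}=2^{\mathcal O(\epsilon^{-11})}.$$

Write $f=\sum_ic_i\chi_{Q_i}\mathbf 1_{L_i}$ with $\sum_i|c_i|\le\Lambda(\epsilon)$. Let $\rho_i$ be the average of $Q_iU\rho\,UQ_i$ over all strings $U$ that commute with every element of $L_i$. By orthogonality of characters,

$$\langle P\rangle_{\rho_i}=\chi_{Q_i}(P)\,\mathbf 1_{L_i}(P)\,\langle P\rangle_\rho .$$

Thus $\rho_i$ is a density matrix whose Pauli expansion contains only commuting strings, so it is a mixture of stabilizer states. Moreover, $\sum_ic_i\langle P\rangle_{\rho_i}=f(P)\langle P\rangle_\rho$. Expanding the mixtures in Eq. (B6) proves Eq. (3).

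For Eq. (4), choose $\rho$ with $|\operatorname{Tr}(O\rho)|=\|O\|_\infty$. Then Eq. (3) gives

$$\|O\|_\infty\le\sum_i|c_i|\,\big|\langle\phi_i|O|\phi_i\rangle\big|+\epsilon\sum_P|\alpha_P|\le\Lambda(\epsilon)\|O\|_{\mathrm{stab}}+\epsilon\|O\|_{\mathrm P}.\qquad∎$$

### 4. Proof of Corollary 2

If $\|O\|_\infty\ge\epsilon$, then Eq. (4) with $\epsilon/2$ gives $\|O\|_{\mathrm{stab}}\ge\epsilon/(2\Lambda(\epsilon/2))>\delta$. If $\|O\|_\infty\le\delta$, then $\|O\|_{\mathrm{stab}}\le\delta$. A stabilizer state has a description of $\mathcal O(n^2)$ bits, from which its energy can be computed exactly in polynomial time. The problem is therefore in $\mathsf{NP}$.

For hardness, consider systems of parity equations with three variables each. For every fixed $0<\eta<1/4$, it is $\mathsf{NP}$-hard to distinguish whether the largest satisfiable fraction is at least $1-\eta$ or at most $1/2+\eta$ [25]. Let $O$ be the average of the corresponding signed strings $\pm Z_iZ_jZ_k$. Flipping all bits negates $O$, so the two cases give $\|O\|_\infty\ge1-2\eta$ and $\|O\|_\infty\le2\eta$. Taking $\eta$ small completes the reduction. ∎

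## Appendix C: Optimal geometric constant

### 1. Upper bound in Theorem 3

Let $O=\sum_{P\in S^{(\mathrm{geo})}}\alpha_PP$. For $a\in\mathbb Z^d$, define the box

$$B_a=\prod_{i=1}^d\,[\,a_ir_i,\;a_ir_i+2r_i-2\,].$$

Let $O_a$ be the sum of the terms of $O$ supported in $B_a$. Every term occurs in some $O_a$. Each term of $O_a$ lies in one of the $R$ windows inside $B_a$, so $O_a$ has at most $R\,4^R$ terms.

Restrict $a$ to one residue class modulo $3$ in each coordinate. No window meets two of the resulting boxes. Averaging over Pauli conjugations of the qubits outside these boxes therefore sends $O$ to $\sum_aO_a$, and it cannot increase the norm.

The $O_a$ are traceless and have disjoint supports. The standard deviation of a spectrum is at most half its range, so

$$\|O\|_\infty\ge\sum_a\frac{\lambda_{\max}(O_a)-\lambda_{\min}(O_a)}2\ge\sum_a\Big(\sum_{\operatorname{supp}P\subseteq B_a}\alpha_P^2\Big)^{1/2}\ge\sum_a\frac{\|O_a\|_{\mathrm P}}{\sqrt R\,2^R}.$$

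Summing over the $3^d$ residue classes proves the upper bound. ∎

### 2. Lower bound in Theorem 3

Place a corner of the lattice at the origin. Consider the windows whose lowest corner $t$ satisfies $0\le t_i<\lceil r_i/2\rceil$. There are at least $R/2^d$ of them. They share a core of $c\ge R/2^d$ qubits, and their union contains at most $k\triangleq2^dR$ qubits.

Let $S'$ be the set of strings supported in one of these windows, including the identity. A string that acts nontrivially at two opposite corners of a window determines that window. Hence

$$|S'|\ge\tfrac9{16}\,2^{-d}R\,4^R. \tag{C1}$$

Changing a string on the core does not affect its membership in $S'$. A uniform element of $S'$ thus has a uniform core part, independent of its remaining part.

Let $M=\sum_{P\in S'}g_PP$ with independent standard Gaussian coefficients, and let $\operatorname{tr}$ denote the normalized trace. By Wick's formula,

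$$\mathbb E\operatorname{tr}M^{2k}=|S'|^k\sum_{\text{pairings}}\mathbb E\prod_{\substack{i<j\\ \text{pairs }i,j\text{ cross}}}\chi_{P_i}(P_j),$$

where the sum is over pairings of $\{1,\dots,2k\}$ and $P_1,\dots,P_k$ are independent uniform elements of $S'$.

Each expectation factors into a contribution from the core and a contribution of absolute value at most one. If $\Gamma$ is the adjacency matrix of the crossings, each core qubit contributes

$$\mathbb E_{x,z\in\mathbb F_2^k}(-1)^{x^{\mathsf T}\Gamma z}=2^{-\operatorname{rank}\Gamma}>0 .$$

Replacing the other contribution by one can therefore only increase the sum. This gives

$$\mathbb E\operatorname{tr}M^{2k}\le|S'|^k\,\mathbb E\operatorname{tr}G^{2k},\qquad G=2^{-c}\sum_{Q\in\{I,X,Y,Z\}^{\otimes c}}g_QQ .$$

The matrix $G$ is a normalized GUE matrix of dimension $2^c$, so $\mathbb E\|G\|_\infty=\mathcal O(1)$. Its norm is a $2^{-c/2}$-Lipschitz function of the coefficients. Gaussian concentration gives

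$$\big(\mathbb E\|G\|_\infty^{2k}\big)^{1/2k}=\mathcal O\big(1+\sqrt{k/2^c}\big).$$

Since $k\le4^dc$, this is at most a constant $C_d$ depending only on $d$.

The operator $M$ acts on at most $k$ qubits, so $\|M\|_\infty^{2k}\le2^k\operatorname{tr}M^{2k}$. It follows that $\mathbb E\|M\|_\infty\le C_d\sqrt{2|S'|}$.

The traceless part $M_0$ of $M$ is a combination of strings in $S^{(\mathrm{geo})}$, and $\|M_0\|_\infty\le2\|M\|_\infty$. Therefore

$$\sqrt{2/\pi}\,\big(|S'|-1\big)=\mathbb E\|M_0\|_{\mathrm P}\le\kappa\big(S^{(\mathrm{geo})}\big)\,\mathbb E\|M_0\|_\infty\le2C_d\sqrt{2|S'|}\;\kappa\big(S^{(\mathrm{geo})}\big).$$

Together with $|S'|\ge4$ and Eq. (C1), this gives $\kappa(S^{(\mathrm{geo})})\ge c_d\sqrt R\,2^R$. ∎
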